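\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{\textbf{Remark}}

\title{A Short Proof that DUAL Reorders Examples Earlier,\\
without Monotonicity or Implicit Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dataset pruning score saves computation only if it recognizes the
important examples early in training. Cho, Shin, Kang and Yun support their
DUAL score with a theorem on a two-point classification task: for a small
learning rate, DUAL ranks the support vector first strictly earlier than
prediction uncertainty does. However, their proof uses five lemmas, the
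implicit bias theorem for gradient descent, and a delicate monotonicity
argument. We give an \textbf{elementary proof with a single lemma}. It starts
at the time when uncertainty changes its ranking, steps backward, and checks
that DUAL has already changed. The argument covers both the standard
deviation and the variance forms of the theorem. With no additional step, it
also provides an explicit bound on the learning rate $\eta$ and shows that
DUAL is ahead by $\Omega(1/\eta)$ iterations.
\end{abstract}

\section{Introduction}

Dataset pruning replaces a training set with a smaller subset, often chosen
by scoring each example during a preliminary training run. Since this run is
itself expensive, it matters how soon a score produces a useful ranking.

\citet{cho2025lightweight} address this question with the Difficulty and
Uncertainty-Aware Lightweight (DUAL) score, which multiplies the uncertainty
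of the prediction on an example by the difficulty of that example. Their
main theorem concerns a linear classifier trained on two points. Both
uncertainty and DUAL begin by preferring the point far from the decision
boundary, and both later switch to the support vector. The theorem states
that DUAL switches strictly earlier.

However, their proof follows the entire trajectory. It shows that the ratio
of the one-step changes in the two predictions increases monotonically to
infinity. The divergence is derived from \citet{soudry2018implicit}, and the
monotonicity is obtained by using Taylor expansions to locate the
intermediate points in the mean value theorem.

We show that a \textbf{local argument} suffices. When uncertainty switches,
the support vector is already harder than the other point by a constant
factor. A few small gradient steps hardly affect either uncertainty or
difficulty, so this factor decides the DUAL comparison a few steps earlier.
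The complete proof takes about a page and uses nothing beyond the mean value
theorem.

\section{Related Works}

Two lines of research are relevant here: \textit{pruning scores} built from
training dynamics, and the \textit{analysis of linear classifiers}.

\paragraph{Pruning scores.}
EL2N~\citep{paul2021deep} measures difficulty by the norm of the prediction
error. Data maps~\citep{swayamdipta2020dataset} describe an example by the
mean and standard deviation of its predicted probability during training.
Dyn-Unc~\citep{he2024large} computes this standard deviation in sliding
windows, and DUAL~\citep{cho2025lightweight} weights each window by one minus
its mean. \citet{cho2026label} later place a tunable exponent on the standard
deviation. The closest work to ours is Appendix~D of
\citet{cho2025lightweight}, which contains the only earlier proof of the
theorem that we know of. We compare the two proofs in
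Section~\ref{sec:back}.

\paragraph{Linear classifiers.}
\citet{soudry2018implicit} show that, for separable data and exponentially
tailed losses, gradient descent converges in direction to the maximum margin
solution. We do not need this result. \citet{bach2010self} analyzes logistic
regression through the fact that the third derivative of the logistic loss is
bounded in absolute value by the second. The same fact, that the logarithm of
the derivative of the sigmoid is $1$-Lipschitz, underlies our lemma.

\section{Proposed Argument}

\subsection{Preliminaries}
\label{sec:prelim}

We work in the setting of \citet{cho2025lightweight}. Two points
$x_1,x_2\in\mathbb{R}^n$ both have label $+1$. A linear model is trained on
them by gradient descent with the exponential loss and learning rate
$\eta>0$:
\begin{equation}
\label{eq:gd}
  w_0=0,\qquad
  w_{t+1}=w_t+\eta\bigl(e^{-w_t^\top x_1}x_1+e^{-w_t^\top x_2}x_2\bigr).
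\end{equation}
Write $y_t^{(i)}:=w_t^\top x_i$ for the output and
$p_t^{(i)}:=\sigma(y_t^{(i)})$ for the prediction, where
$\sigma(z):=(1+e^{-z})^{-1}$. Fix a window length $J\ge2$ and let
$W_t:=\{t,\dots,t+J-1\}$. The mean $\mu_t^{(i)}$ and the sample standard
deviation $S_t^{(i)}$ of the predictions in $W_t$ are given by
\begin{equation}
\label{eq:stats}
  \mu_t^{(i)}=\frac1J\sum_{\tau\in W_t}p_\tau^{(i)},\qquad
  \bigl(S_t^{(i)}\bigr)^2
  =\frac{1}{J(J-1)}\sum_{\substack{\tau,\tau'\in W_t\\ \tau<\tau'}}
   \bigl(p_{\tau'}^{(i)}-p_\tau^{(i)}\bigr)^2 .
\end{equation}
In this window, $x_i$ has \emph{uncertainty} $S_t^{(i)}$, \emph{difficulty}
$1-\mu_t^{(i)}$, and \emph{DUAL score} $S_t^{(i)}(1-\mu_t^{(i)})$.

\subsection{Stepping Back from the Switching Time}
\label{sec:back}

Suppose that $x_2$ is the longer point and is positively aligned with $x_1$,
so that its output grows at least twice as fast. Since
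$\sigma'=\sigma(1-\sigma)$, the uncertainty in a short window is nearly
proportional to
\[
  (\text{speed of the output})\times(\text{prediction})
  \times(\text{difficulty}).
\]
The product of the first two factors is at least twice as large for $x_2$ as
for $x_1$. Hence $x_1$ can become the more uncertain point only once it is
roughly twice as difficult, or more. Shortly before that time, the ratio of
the uncertainties is still above $0.8$ and the ratio of the difficulties is
still above $1.6$, so DUAL already prefers $x_1$. Making this outline precise
gives the following result.

\begin{theorem}[Informal]
\label{thm:informal}
Let $T_v$ and $T_{vm}$ be the first times at which $x_1$ outscores $x_2$
under uncertainty and under DUAL, respectively. For every sufficiently small
learning rate, $T_{vm}<T_v<\infty$. Moreover, $T_v-T_{vm}=\Omega(1/\eta)$.
\end{theorem}

The inequality $T_{vm}<T_v$ is the theorem of \citet{cho2025lightweight}.
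Appendix~\ref{app:proof} contains the formal statement and the complete
proof. Appendix~\ref{app:tight} shows that the order $1/\eta$ is exact and
that the bound on the learning rate has to depend on $J$.

\begin{remark}
Several ingredients come from \citet{cho2025lightweight}. They also use the
pairwise formula for the variance in \eqref{eq:stats}. Our ratio $m_t$ below
is their $\gamma_M(t)$, our $g_t$ is a first-order version of their
$\gamma_V(t)$, and our inequality $g_t\le m_t/2$ corresponds to their bound on
$\gamma_V$ by a multiple of $\gamma_M$. The difference lies in how these
one-step ratios are connected to windows. They use monotonicity in $t$,
whereas we compare two nearby windows with one common reference time. As a
result, we never have to show that a ratio is monotone or that the ranking
switches only once, and none of their lemmas is invoked.
\end{remark}

\section{Conclusion}

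We gave a short proof that DUAL prefers the support vector earlier than
uncertainty does in the two-point model, with an explicit learning rate and a
lead of order $1/\eta$. Like the original theorem, our result concerns scores
in individual windows. Scores averaged over all windows and datasets with
more than two points are natural next cases.

\section*{Impact Statement}
This work simplifies the analysis of an existing pruning score and introduces
no new method or data.

\begin{thebibliography}{7}

\bibitem[Bach(2010)]{bach2010self}
Bach, F.
\newblock Self-concordant analysis for logistic regression.
\newblock \emph{Electronic Journal of Statistics}, 4:384--414, 2010.

\bibitem[Cho et~al.(2025)]{cho2025lightweight}
Cho, Y., Shin, B., Kang, C., and Yun, C.
\newblock Lightweight dataset pruning without full training via example
difficulty and prediction uncertainty.
\newblock In \emph{International Conference on Machine Learning}, 2025.
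arXiv:2502.06905.

\bibitem[Cho et~al.(2026)]{cho2026label}
Cho, Y., Shin, B., Kang, C., and Yun, C.
\newblock Label-efficient dataset pruning via semi-supervised
pseudo-labeling.
\newblock arXiv:2605.23198, 2026.

\bibitem[He et~al.(2024)]{he2024large}
He, M., Yang, S., Huang, T., and Zhao, B.
\newblock Large-scale dataset pruning with dynamic uncertainty.
\newblock In \emph{IEEE/CVF Conference on Computer Vision and Pattern
Recognition Workshops}, pp.\ 7713--7722, 2024.

\bibitem[Paul et~al.(2021)]{paul2021deep}
Paul, M., Ganguli, S., and Dziugaite, G.~K.
\newblock Deep learning on a data diet: Finding important examples early in
training.
\newblock \emph{Advances in Neural Information Processing Systems},
34:20596--20607, 2021.

\bibitem[Soudry et~al.(2018)]{soudry2018implicit}
Soudry, D., Hoffer, E., Nacson, M.~S., Gunasekar, S., and Srebro, N.
\newblock The implicit bias of gradient descent on separable data.
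\newblock \emph{Journal of Machine Learning Research}, 19(70):1--57, 2018.

\bibitem[Swayamdipta et~al.(2020)]{swayamdipta2020dataset}
Swayamdipta, S., Schwartz, R., Lourie, N., Wang, Y., Hajishirzi, H.,
Smith, N.~A., and Choi, Y.
\newblock Dataset cartography: Mapping and diagnosing datasets with training
dynamics.
\newblock In \emph{Conference on Empirical Methods in Natural Language
Processing}, pp.\ 9275--9293, 2020.

\end{thebibliography}

\appendix
\section{Theoretical Results}

\subsection{Proof of Theorem~\ref{thm:informal}}
\label{app:proof}

We keep the notation of Section~\ref{sec:prelim} and put $a:=\|x_1\|^2$,
$b:=\langle x_1,x_2\rangle$, and $c:=\|x_2\|^2$.

\begin{assumption}
\label{ass}
$0<4a<2b<c$.
\end{assumption}

Assumption~D.1 of \citet{cho2025lightweight} implies this one. It consists of
$4a<2b<c$, which forces $x_1\ne0$, and of the conditions $c>1$ and
$b<\sqrt{ac}$, which we do not need.

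\begin{theorem}
\label{thm:formal}
Let $J\ge2$ and $k\ge1$ be integers, and let $0<\gamma\le2$. Define
\begin{align*}
  T_v&:=\min\bigl\{t\ge0: S_t^{(1)}>S_t^{(2)}\bigr\},\\
  T_{vm}&:=\min\bigl\{t\ge0:
    (S_t^{(1)})^\gamma(1-\mu_t^{(1)})>(S_t^{(2)})^\gamma(1-\mu_t^{(2)})\bigr\}.
\end{align*}
If Assumption~\ref{ass} holds and $0<\eta\le\frac{1}{100(J+k)c}$, then $T_v$
is finite and $T_{vm}\le T_v-k$.
\end{theorem}

With $k=1$, the case $\gamma=1$ gives Theorem~3.1 of
\citet{cho2025lightweight}, which uses the standard deviation. The case
$\gamma=2$ gives their Theorem~D.2, which uses the variance. Taking the
largest admissible $k$ gives $T_v-T_{vm}=\Omega(1/\eta)$.

We begin with a single step. By \eqref{eq:gd}, the increments
$\delta_t^{(i)}:=y_{t+1}^{(i)}-y_t^{(i)}$ are
\begin{equation}
\label{eq:delta}
  \delta_t^{(1)}=\eta\bigl(ae^{-y_t^{(1)}}+be^{-y_t^{(2)}}\bigr),\qquad
  \delta_t^{(2)}=\eta\bigl(be^{-y_t^{(1)}}+ce^{-y_t^{(2)}}\bigr).
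\end{equation}
They are positive, so the outputs increase from $0$. Comparing coefficients
gives
\begin{equation}
\label{eq:compare}
  \frac ac\,\delta_t^{(2)}\le\delta_t^{(1)}\le\frac12\,\delta_t^{(2)}\le\eta c .
\end{equation}
Summing over time yields $y_t^{(2)}\ge2y_t^{(1)}\ge0$, and hence
$\frac12\le p_t^{(1)}\le p_t^{(2)}<1$. Also $y_t^{(1)}\to\infty$, because an
upper bound $B$ would force $\delta_t^{(1)}\ge\eta ae^{-B}$ for every $t$.

Using $\sigma'=\sigma(1-\sigma)$, define the difficulty ratio and the speed
ratio at time $t$ by
\[
  m_t:=\frac{1-p_t^{(1)}}{1-p_t^{(2)}}
      =\frac{1+e^{y_t^{(2)}}}{1+e^{y_t^{(1)}}},\qquad
  g_t:=\frac{\delta_t^{(1)}\sigma'(y_t^{(1)})}{\delta_t^{(2)}\sigma'(y_t^{(2)})}
      =\frac{\delta_t^{(1)}}{\delta_t^{(2)}}\cdot
       \frac{p_t^{(1)}}{p_t^{(2)}}\cdot m_t .
\]
The bounds above give $\frac{a}{2c}m_t\le g_t\le\frac12m_t$, together with
$m_0=1$ and $m_t\ge\frac12e^{y_t^{(1)}}$. Therefore
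\begin{equation}
\label{eq:facts}
  m_t\ge2g_t,\qquad g_0\le\frac12,\qquad
  g_t\ge\frac{a}{4c}\,e^{y_t^{(1)}}\to\infty .
\end{equation}

We now pass to windows. The predictions increase strictly, so
$S_t^{(i)}>0$, and we can set
\[
  R_t:=\frac{S_t^{(1)}}{S_t^{(2)}},\qquad
  M_t:=\frac{1-\mu_t^{(1)}}{1-\mu_t^{(2)}} .
\]
We say that a positive number $u$ is \emph{within a factor} $\lambda$ of $v$
if $v/\lambda\le u\le\lambda v$.

\begin{lemma}
\label{lem}
Under the hypotheses of Theorem~\ref{thm:formal}, let $s,t\ge0$ be times with
$|s-t|\le k$. Then $R_t$ is within a factor $1.1$ of $g_s$, and $M_t$ is
within a factor $1.1$ of $m_s$.
\end{lemma}

\begin{proof}
For $\tau\in W_t$ and $i=1,2$, inequality \eqref{eq:compare} gives
$|y_\tau^{(i)}-y_s^{(i)}|\le2\eta c(J+k)\le0.02$. The functions $e^{-z}$,
$1-\sigma(z)$ and $\sigma'(z)$ have logarithmic derivatives $-1$, $-\sigma(z)$
and $1-2\sigma(z)$, all in $[-1,1]$. Moving $z$ by at most $0.02$ thus changes
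each of them by at most a factor $\lambda:=e^{0.02}$. Taking positive linear
combinations, we find that $1-\mu_t^{(i)}$ is within a factor $\lambda$ of
$1-p_s^{(i)}$, and that $\delta_\tau^{(i)}$ is within a factor $\lambda$ of
$\delta_s^{(i)}$ for $\tau\in W_t$. In particular, $M_t$ is within a factor
$\lambda^2$ of $m_s$.

For $\tau<\tau'$ in $W_t$, the mean value theorem gives some
$\zeta\in(y_\tau^{(i)},y_{\tau'}^{(i)})$ with
\[
  p_{\tau'}^{(i)}-p_\tau^{(i)}
  =\bigl(\delta_\tau^{(i)}+\dots+\delta_{\tau'-1}^{(i)}\bigr)\,\sigma'(\zeta).
\]
This is within a factor $\lambda^2$ of
$(\tau'-\tau)\,\delta_s^{(i)}\sigma'(y_s^{(i)})$. Hence
$p_{\tau'}^{(1)}-p_\tau^{(1)}$ is within a factor $\lambda^4$ of
$g_s\,(p_{\tau'}^{(2)}-p_\tau^{(2)})$. Squaring and summing as in
\eqref{eq:stats} shows that $R_t$ is within a factor $\lambda^4$ of $g_s$.
Finally, $\lambda^4=e^{0.08}<1.1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
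By Lemma~\ref{lem} and \eqref{eq:facts}, we have $R_t\le1.1\,g_0<1$ for
$t\le k$, while $R_t\ge g_t/1.1\to\infty$. So $T:=T_v$ satisfies
$k<T<\infty$. Since $R_T>1$, the lemma gives $g_T>1/1.1$. Applying it once
more, with $s=T$ and $t=T-k$, we obtain
\[
  R_{T-k}\ge\frac{g_T}{1.1}>0.8,\qquad
  M_{T-k}\ge\frac{m_T}{1.1}\ge\frac{2g_T}{1.1}>1.6 .
\]
Thus $R_{T-k}^{\gamma}M_{T-k}>0.8^2\cdot1.6>1$, which means that
$T_{vm}\le T-k$.
\end{proof}

Because $T-k\ge1$, the conclusion is unchanged if windows are indexed from
$t=1$ instead of $t=0$.

\subsection{Dependence on the Learning Rate and the Window Length}
\label{app:tight}

We close with two observations that are not needed for the proof. By
\eqref{eq:delta},
$e^{y_{t+1}^{(1)}}\ge e^{y_t^{(1)}}(1+\delta_t^{(1)})\ge e^{y_t^{(1)}}+\eta a$,
so for every $\eta>0$,
\begin{equation}
\label{eq:growth}
  e^{y_t^{(1)}}\ge1+\eta at .
\end{equation}

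\paragraph{The lead has exact order $1/\eta$.}
Under the hypotheses of Theorem~\ref{thm:formal}, Lemma~\ref{lem} together
with \eqref{eq:facts} and \eqref{eq:growth} gives
$R_t\ge\eta a^2t/(4.4c)$. Hence $T_v\le\lceil5c/(\eta a^2)\rceil$. For fixed
data and fixed $J$, it follows that $T_v-T_{vm}=\Theta(1/\eta)$ as
$\eta\to0$.

\paragraph{No learning rate works for all $J$.}
Fix $\eta>0$ and put $q_\tau^{(i)}:=1-p_\tau^{(i)}$. By \eqref{eq:growth},
$q_\tau^{(2)}\le q_\tau^{(1)}\le1/(2+\eta a\tau)$, and the first inequality is
strict for $\tau\ge1$. As $J\to\infty$,
\[
  (J-1)\bigl(S_0^{(i)}\bigr)^2
  =\sum_{\tau=0}^{J-1}\bigl(q_\tau^{(i)}\bigr)^2
   -\frac1J\Bigl(\sum_{\tau=0}^{J-1}q_\tau^{(i)}\Bigr)^2
  \longrightarrow\sum_{\tau=0}^{\infty}\bigl(q_\tau^{(i)}\bigr)^2<\infty,
\]
since the subtracted term is $O((\log J)^2/J)$. The limit is strictly larger
for $i=1$. Therefore $T_v=0$ for all large $J$, and $T_{vm}<T_v$ fails. Any
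version of the theorem must thus let the bound on $\eta$ depend on $J$.

\end{document}
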